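# Distribution-Free Inference in the Least Trimmed Squares Model: Slopes under Arbitrary Leverage

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Least Trimmed Squares (LTS) model, the ‘outlier’ errors fall outside the range of the ‘good’ errors. Existing inference for this model is asymptotic and relies on diverging ‘outlier’ errors and restricted leverage. We ask what the ordering of the errors delivers by itself. For i.i.d. ‘good’ errors with an unknown distribution, it gives a confidence set for the slopes that is valid in every finite sample, under any leverage. Only a lower bound on the number of ‘good’ observations is needed. If the ‘good’ regressors have a limit distribution with no mass on hyperplanes, the set has radius $O_P(n^{-1/2})$ unless the error density is exponential or constant on an interval whose probability reaches an explicit threshold. Above the threshold, with bounded ‘good’ regressors, ‘outliers’ can stop every valid set from shrinking. For regular densities, ‘good’ regressors with finite variance and significance levels that vanish subexponentially, a refined set attains the minimax radius, including the constant.

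## 1 Introduction

Bad leverage points make inference on regression slopes difficult. If a fixed fraction of the sample can be replaced arbitrarily, the slopes cannot even be estimated consistently (Gao, 2020). A theory of inference must therefore restrict the ‘outliers’. We show that a restriction on the order of the errors is enough for finite sample inference, and we determine when that inference is informative.

The restriction originates with the LTS estimator of Rousseeuw (1984), which applies least squares to the best fitting $h$ of $n$ observations. Berenguer-Rico et al. (2023) showed that it is maximum likelihood when $h$ ‘good’ errors are normal and the other errors lie outside their realized range. Berenguer-Rico and Nielsen (2023) then proved that, in such models, LTS has the same asymptotic expansion as infeasible least squares on the ‘good’ observations. Oracle results have since been obtained for cointegrated regressions (Berenguer-Rico and Nielsen, 2026) and for redescending M-estimators of location (Klooster and Nielsen, 2025).

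These results work through the size of the ‘outliers’. The ‘good’ errors have unbounded support, so the ‘outlier’ errors diverge. The regression theory also needs the exact number of ‘good’ observations, tail conditions and bounds on the ‘outlier’ regressors. These conditions matter. In a simulation with growing leverage, the nominal 5% LTS test for the slope has rejection frequency 1.000 at $n=6400$ (Berenguer-Rico and Nielsen, 2023, Table 2). In a clean normal sample it rejects about 40% of the time, because the traditional LTS standard errors (Butler, 1982; Víšek, 2006) are then the right ones. The user is left to choose between two models.

We use the position of the ‘outliers’ instead. At the true slope, the ‘good’ observations form an unbroken run among the ordered residuals, and within that run the regressors appear in random order. We retain a slope if some run of $h$ consecutive residuals passes a permutation test. The resulting set has at least nominal coverage, both in the LTS model and in the traditional model with i.i.d. contaminated errors.

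Our main result concerns the size of this set. The ‘outliers’ may touch the range of the ‘good’ errors, and they may be arranged to make a false slope look acceptable. We show that one number decides whether they can succeed. This is the largest probability $\tau$ of an interval on which the error density is exponential or constant. Suppose $h$ is the true number of ‘good’ observations and the ‘good’ regressors are bounded, with a limit distribution that has no mass on hyperplanes. Then the radius is $O_P(n^{-1/2})$ when the fraction of ‘outliers’ is below $(1-\tau)/(2-\tau)$. Above that fraction, they can stop every valid set from shrinking. The critical fraction is $1/2$ for normal, Cauchy and discrete errors, $1/3$ for Laplace errors and $0$ for uniform errors. No smoothness, symmetry or moment condition is placed on the errors.

We then find the minimax radius for regular densities and vanishing significance levels. The constant is the population LTS criterion applied to the score function. In this regime, a single valid set has the traditional LTS radius in a clean normal sample and at most the oracle radius under the leverage designs of Berenguer-Rico and Nielsen (2023).

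Several ingredients are classical. Inverting rank tests goes back at least to Hodges and Lehmann (1963), and estimating by distance from independence to Manski (1983). Our first statistic is a half-space version of that of Blum et al. (1961). The refinement follows Hoeffding's (1965) use of multinomial likelihood ratios at vanishing levels. Collins (1976) studied location models that are normal in the centre and arbitrary in the tails. The lack of memory of the exponential distribution is a familiar obstacle in truncated regression with unknown error distribution, a problem studied by Bhattacharya et al. (1983) and Honoré and Powell (1994). There the truncation is known and no ‘outliers’ are added. Recent confidence intervals under weak assumptions (Lei and Bickel, 2021; Xie et al., 2025) take all errors to be exchangeable or i.i.d. given the regressors, which excludes bad leverage.

Section 2 defines the model and the confidence set. Section 3 states the results, Section 4 gives examples and Section 5 discusses limitations. All proofs are in the Appendix.

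## 2 The model and the confidence set

Consider the regression
$$y_i=z_i'\beta+\varepsilon_i,\qquad i=1,\dots,n, \tag{2.1}$$
where $z_i\in\mathbb R^p$ may depend on $n$ and $p$ is fixed. The intercept and the scale are absorbed in the errors.

**Model 1 (The distribution-free LTS model).** *Let $h\le n$ be given and condition on the regressors. There is a set $\zeta\subset\{1,\dots,n\}$ with at least $h$ elements such that $\varepsilon_i$, $i\in\zeta$, are i.i.d. with distribution $F$. For each $j\notin\zeta$, almost surely,*
$$\varepsilon_j>\max_{i\in\zeta}\varepsilon_i\qquad\text{or}\qquad\varepsilon_j<\min_{i\in\zeta}\varepsilon_i. \tag{2.2}$$
*The slope $\beta$, the set $\zeta$, the distribution $F$ and the conditional distribution of the ‘outlier’ errors given the ‘good’ errors are unknown and otherwise unrestricted.*

The LTS model of Berenguer-Rico et al. (2023) is a special case with normal $F$ and $\#\zeta=h$. The traditional contamination model is the special case $\#\zeta=n$, with $F$ a contaminated normal distribution. We call a confidence set *valid at level $\alpha$* if it covers $\beta$ with probability at least $1-\alpha$ throughout Model 1, for all regressors.

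For a candidate slope $b$, order the observations by their residuals $y_i-z_i'b$. Ties are broken by one independent, uniformly random ordering. A *window* at $b$ is a sequence $w=(i_1,\dots,i_h)$ of $h$ consecutive observations in this order. Let $q_w(A)$ be the proportion of the window with $z_i\in A$, and define
$$D(w)=\max_{m\le h}\ \sup_{A}\ \frac1h\Big|\sum_{l=1}^m\big\{1(z_{i_l}\in A)-q_w(A)\big\}\Big|, \tag{2.3}$$
where $A$ ranges over the half-spaces of $\mathbb R^p$.

For any statistic $T$ of the ordered regressors in a window, let $\pi_T(w)$ be the proportion of the $h!$ rearrangements $w^*$ of $w$ with $T(w^*)\ge T(w)$. The confidence set is
$$C_\alpha=\{b:\pi(b)>\alpha\},\qquad \pi(b)=\max_{w\text{ at }b}\pi_D(w). \tag{2.4}$$
The function $\pi$ takes finitely many values. We let $\hat\beta$ be any maximizer.

## 3 Coverage and asymptotics

### 3.1 Finite sample coverage

**Theorem 3.1.** *For all $h\le n$ and $0<\alpha<1$, the set $C_\alpha$ is valid at level $\alpha$.*

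The proof uses a single window of ‘good’ observations. It therefore also applies when the ‘outlier’ regressors are chosen after seeing the ‘good’ errors.

### 3.2 Rate of convergence

We now consider a sequence of data generating processes in Model 1. The ‘good’ set is $\zeta_n$, and it has $h_0\ge h$ elements.

**Assumption 3.1.** *Suppose*

(i) ***Frequencies:*** *$h/n\to\lambda$ and $h_0/n\to\lambda_0$, where $\lambda+\lambda_0>1$;*

(ii) ***‘Good’ errors:*** *$F$ does not depend on $n$;*

(iii) ***‘Good’ regressors:*** *the empirical distribution $H_n$ of $z_i$, $i\in\zeta_n$, converges weakly to a distribution $H$ that gives no mass to any affine hyperplane.*

Every window contains at least $h+h_0-n$ ‘good’ observations. As a proportion of $h_0$, this number converges to
$$\gamma=(\lambda+\lambda_0-1)/\lambda_0>0. \tag{3.1}$$
We compare $\gamma$ with
$$\tau(F)=\sup\big\{F(W):\ W\text{ an open interval on which }F(dx)=Ce^{-\theta x}dx\text{ for some }C\ge0,\ \theta\in\mathbb R\big\}. \tag{3.2}$$
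Suprema over empty sets are zero.

**Theorem 3.2.** *Suppose Assumption 3.1 and $\tau(F)<\gamma$. Then, for each $0<\alpha<1$,*
$$\sup_{b\in C_\alpha}|b-\beta|=O_P(n^{-1/2})\qquad\text{and}\qquad|\hat\beta-\beta|=O_P(n^{-1/2}).$$
*Both bounds hold uniformly over all ‘outlier’ regressors and all ‘outlier’ errors satisfying (2.2).*

**Remark 3.1.** With $h=\lceil n/2\rceil$, the set has at least nominal coverage whenever half of the sample is ‘good’. If $\tau(F)=0$, the frequency conditions of Theorem 3.2 reduce to $\lambda_0>1/2$. The number of ‘outliers’ need not be estimated.

**Remark 3.2.** Random regressors are handled by conditioning. Convergence in probability suffices in the assumptions, by passing to almost surely convergent subsequences. Thus i.i.d. ‘good’ regressors with a density satisfy Assumption 3.1(iii).

### 3.3 Sharpness of the threshold

No other method can improve the threshold in Theorem 3.2.

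**Theorem 3.3.** *Suppose Assumption 3.1(i, ii) and $\tau(F)>\gamma$. Then there is a $c_0>0$ with the following property. For any $d_n\ne0$ with $\max_{i\in\zeta_n}|z_i'd_n|\le c_0$, the ‘outliers’ can be chosen so that all confidence sets $C_n$ that are valid at level $\alpha$ satisfy*
$$\liminf_{n\to\infty}P(\beta+d_n\in C_n)\ge1-\alpha.$$

If the ‘good’ regressors are bounded, $d_n$ can be held fixed, so no valid set shrinks to $\beta$. If only $\max_{i\in\zeta_n}|z_i|=o(n^{1/2})$, the rate $n^{-1/2}$ is still ruled out.

### 3.4 The minimax radius

To obtain the best constant we add further tests. For $2\le k\le h$, cut a window into $k$ consecutive blocks whose sizes $n_a$ differ by at most one. Partition $\mathbb R^p$ into cells, namely the half-open cubes of side $1/k$ that tile $[-k,k)^p$ and one remaining cell. Let $N_{ac}$ count the observations of block $a$ with regressor in cell $c$. Put $N_c=\sum_aN_{ac}$ and $E_{ac}=n_aN_c/h$, and define
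$$G_k(w)=\sum_{a,c}N_{ac}\log(N_{ac}/E_{ac}), \tag{3.3}$$
where zero counts contribute zero.

Let $C^*_\alpha$ be the set of slopes $b$ at which some window $w$ satisfies
$$\pi_D(w)>\frac\alpha2\qquad\text{and}\qquad\pi_{G_k}(w)>\frac{\alpha}{k(k+1)}\quad\text{for all }2\le k\le h. \tag{3.4}$$
The proof of Theorem 3.1 shows that $C^*_\alpha$ is also valid at level $\alpha$ for every $n$.

Let $S$ be the open interval between the endpoints of the support of $F$.

**Assumption 3.2.** *Suppose*

(i) ***‘Good’ errors:*** *$F$ has a density $f$, the function $\log f$ is locally Lipschitz on $S$, and the score $\psi=-f'/f$ satisfies $\int_S\psi^2dF<\infty$;*

(ii) ***‘Good’ regressors:*** *$\int|z|^2dH_n\to\int|z|^2dH<\infty$;*

(iii) ***Levels:*** *$L_n=\log(1/\alpha_n)$ satisfies $L_n\to\infty$ and $L_n/n\to0$.*

Let $\Sigma$ be the covariance matrix of $H$, which is positive definite. We measure a set $C$ by its normalized squared radius
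$$R_n(C)=\frac{h_0}{2L_n}\sup_{b\in C}(b-\beta)'\Sigma(b-\beta).$$
For comparison, an estimator with asymptotic variance $v\Sigma^{-1}/h_0$ has a level $\alpha_n$ Wald ellipsoid with $R_n\to v$ in probability.

Define the *least trimmed information*
$$J(\kappa)=\min_{W:\,F(W)\ge\kappa}\ \min_{\theta\in\mathbb R}\int_W(\psi-\theta)^2dF,\qquad0<\kappa\le1, \tag{3.5}$$
where $W$ ranges over subintervals of $S$. The inner minimum increases with $W$ and is continuous in the quantile levels of its endpoints. Hence $J$ is continuous and non-decreasing, and $J(\kappa)>0$ if and only if $\tau(F)<\kappa$.

**Theorem 3.4.** *Suppose Assumptions 3.1, 3.2.*

(a) *If $\tau(F)<\gamma$, then $R_n(C^*_{\alpha_n})\le1/J(\gamma)+o_P(1)$, uniformly over the ‘outliers’.*

(b) *Let $\lambda<1$ and $0<v<1/J(\gamma)\le\infty$. Then the ‘outliers’ can be chosen so that $P\{R_n(C_n)\ge v\}\to1$ for all confidence sets $C_n$ that are valid at level $\alpha_n$.*

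The set $C^*_{\alpha_n}$ attains this bound without knowledge of $F$, $H$ or $h_0$.

### 3.5 Recognizable leverage

The least favourable ‘outliers’ in Theorem 3.4 are remote points that would be ‘good’ under a nearby slope. The same confidence set has a better bound when the ‘outlier’ regressors are distinguishable from the ‘good’ ones and less remote than that.

**Assumption 3.3.** *Suppose*

(i) *there is an open set $O$ with $H(O)=1$ such that each compact subset of $O$ contains $o(n)$ ‘outlier’ regressors;*

(ii) *$\max_{j\notin\zeta_n}|z_j|/(1+|\varepsilon_j|)=o_P\{(n/L_n)^{1/2}\}$.*

**Theorem 3.5.** *Suppose Assumptions 3.1, 3.2, 3.3 and $\tau(F)<\gamma$. Then*
$$R_n(C^*_{\alpha_n})\le1/J(\lambda/\lambda_0)+o_P(1).$$

If $S=\mathbb R$, then $J(1)$ is the Fisher information for location. For $\lambda=\lambda_0$, the bound is then that of the efficient Wald ellipsoid for the ‘good’ sample with known density.

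## 4 Examples

**Example 4.1. Tolerated contamination.** Let $\lambda=\lambda_0$. Then $\gamma=2-1/\lambda$, the constant that also appears in the boundedness condition of Berenguer-Rico and Nielsen (2023). The condition $\tau(F)<\gamma$ becomes $1-\lambda<\{1-\tau(F)\}/\{2-\tau(F)\}$.

| ‘Good’ errors | $\tau(F)$ | Critical fraction of ‘outliers’ |
|---|---|---|
| Normal, truncated normal, $t$, Cauchy, any discrete distribution | $0$ | $1/2$ |
| Laplace | $1/2$ | $1/3$ |
| Uniform, exponential | $1$ | $0$ |

Bounded support is thus no obstacle. With truncated normal errors, nearly half of the sample may lie just outside the ‘good’ range, with any regressors.

**Example 4.2. Normal errors.** Let $F$ be standard normal. Since $(\varepsilon-\theta)^2$ is stochastically smallest at $\theta=0$, the minimum in (3.5) is attained by the central interval. Hence $J(\kappa)=\kappa\varsigma_\kappa^2$, where $\varsigma^2_\kappa$ is the variance of the normal distribution truncated to its central interval of probability $\kappa$. Under Assumptions 3.1 and 3.2 with $\lambda<1$, three cases stand out.

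(i) *No ‘outliers’.* Here $\gamma=\lambda$, and Theorem 3.4 gives $R_n(C^*_{\alpha_n})\to1/(\lambda\varsigma_\lambda^2)$ in probability. This is the traditional asymptotic variance of LTS. No set that is valid in Model 1 can do better.

(ii) *Leverage with $h=h_0$.* In DGPs 4–6 of Berenguer-Rico and Nielsen (2023), the ‘good’ regressors are uniform on $[-10,10]$ and the ‘outlier’ regressors exceed 10. Assumption 3.3(i) holds with $O=(-10,10)$. Part (ii) holds in DGPs 4 and 5, where the regressors are bounded. In DGP 6, where the LTS test fails in their simulations, the ‘outlier’ regressors are of order $n^{1/2}$ and their errors of order $(\log n)^{1/2}$. Part (ii) then holds if $L_n=o(\log n)$. In each case Theorem 3.5 gives the oracle bound $R_n\le1+o_P(1)$.

(iii) *Least favourable ‘outliers’.* For $\lambda=\lambda_0=0.8$ we get $\gamma=0.75$ and $J(\gamma)\approx0.276$. The minimax radius is about 1.90 times the oracle radius.

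**Example 4.3. Laplace errors.** Let $f(x)=e^{-|x|}/2$. An interval with masses $s$ and $t$ on the two sides of zero gives the inner minimum $4st/(s+t)$ in (3.5). Thus $J(\kappa)=\max(0,2-1/\kappa)$. For $\lambda=\lambda_0>2/3$, the bound in Theorem 3.5 is 1. Infeasible least squares on the ‘good’ observations has the value 2.

## 5 Discussion

The ordering of the errors in the LTS model supports finite sample inference on the slopes without tail conditions or bounds on leverage. The inference is also valid under i.i.d. contamination of the errors, so no choice between the two models is needed.

Some features of the existing LTS theory are not covered. The ‘good’ errors must be i.i.d. given the regressors, which excludes heteroscedasticity and lagged dependent variables. The intercept is absorbed in $F$. Dummy regressors are allowed in Theorem 3.1, but not in the upper bounds on the radius.

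At a fixed significance level, we have not determined the best constant or settled the boundary case $\tau(F)=\gamma$. Nor have we studied computation or the size of the sets in small samples.

## A Proofs

### A.1 Coverage and critical values

**Proof of Theorem 3.1.** At $b=\beta$ the residuals are the errors. By (2.2), the ‘good’ observations occupy consecutive positions. Their order is uniformly random, because their errors are i.i.d. and ties are broken at random.

Let $w$ be the window formed by the first $h$ of them. Given its members, $w$ is uniformly ordered. Hence $P\{\pi_T(w)\le s\}\le s$ for every $T$ and $s>0$. Taking $T=D$ proves the theorem. For $C^*_\alpha$, add the error probabilities in (3.4), whose sum is at most $\alpha$. ∎

Let $\mathcal V$ be the class of intersections of at most $2p+2$ open or closed half-spaces in $\mathbb R^{p+1}$. This is a Vapnik–Chervonenkis class. We use the following standard bound.

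**Lemma A.1.** *Let $X_1,\dots,X_m$ be independent random vectors in $\mathbb R^{p+1}$, not necessarily identically distributed, and let*
$$Z=\sup_{V\in\mathcal V}\Big|\sum_{i=1}^m\{1(X_i\in V)-P(X_i\in V)\}\Big|.$$
*Then $P\{Z>K_0m^{1/2}+(mt/2)^{1/2}\}\le e^{-t}$ for all $t>0$, where $K_0$ depends only on $p$.*

The bound $EZ\le K_0m^{1/2}$ follows from symmetrization and chaining (van der Vaart and Wellner, 1996, Lemma 2.3.6, Corollary 2.2.8, Theorem 2.6.4). The deviation term is McDiarmid's (1989) inequality.

**Lemma A.2.** *For any window $w$ and any regressors:*

(a) *if $\pi_D(w)>\alpha$, then $D(w)\le h^{-1/2}[2K_0+\{2\log(1/\alpha)\}^{1/2}]$;*

(b) *$\pi_{G_k}(w)\le K\{1+G_k(w)\}^K\exp\{-G_k(w)\}$, where $K$ depends only on $k$ and $p$.*

**Proof.** (a) Rearrange the window by ordering i.i.d. uniform variables $U_i$. Let $t$ be the $m$th smallest of them. The sum in (2.3) then equals
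$$\sum_i1(z_i\in A)\{1(U_i\le t)-t\}-q_w(A)\sum_i\{1(U_i\le t)-t\}.$$
Thus $hD\le2Z$ for $X_i=(z_i,U_i)$. Apply Lemma A.1.

(b) Discard empty cells. Let $m$ be the number of cells left and $c^*$ the one with the largest $N_c$, so that $N_{c^*}\ge h/m$. Constants $K$ may change from line to line. The inequality $x\log(x/y)\ge2x-2(xy)^{1/2}$ gives, term by term,
$$G_k=\sum_{a,c}\{N_{ac}\log(N_{ac}/E_{ac})-N_{ac}+E_{ac}\}\ge\sum_{a,c}(N_{ac}^{1/2}-E_{ac}^{1/2})^2. \tag{A.1}$$
We also have $N_c/(2k)\le E_{ac}\le N_c$.

Consider tables with $G_k\le t$, where $t\ge1$. By (A.1), each $N_{ac}$ has at most $7tN_c^{1/2}$ possible values. A table is determined by its entries with $a<k$ and $c\ne c^*$. The number of such tables is therefore at most
$$Kt^{km}\prod_{c\ne c^*}N_c^{(k-1)/2}.$$
By (A.1) again, $E_{ac}\le(N_{ac}+1)(1+t)$, so that $N_{ac}+1\ge N_c/(4kt)$. The ratio of $j!$ to $(j/e)^j(j+1)^{1/2}$ is bounded away from zero and infinity for $j\ge0$. Under a random rearrangement, each of these tables thus has probability
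$$\frac{\prod_an_a!\prod_cN_c!}{h!\prod_{a,c}N_{ac}!}\le Ke^{-G_k}\Big\{\frac{h^{k-1}\prod_cN_c}{\prod_{a,c}(N_{ac}+1)}\Big\}^{1/2}\le Kt^{km/2}e^{-G_k}\prod_{c\ne c^*}N_c^{-(k-1)/2}.$$
Multiplying the two bounds gives $P(t-1\le G_k\le t)\le Kt^{2km}e^{-t}$. Sum this over $t=G_k(w)+1,G_k(w)+2,\dots$. ∎

### A.2 Rate of convergence

A *configuration* consists of values for the ‘good’ errors, for the ‘outliers’ subject to (2.2), and for the tie-breaking order. Let
$$\Delta_n=\sup_{V\in\mathcal V}\Big|h_0^{-1}\sum_{i\in\zeta_n}1\{(z_i,\varepsilon_i)\in V\}-(H_n\times F)(V)\Big|.$$
This involves only the ‘good’ observations, and $\Delta_n=O_P(n^{-1/2})$ by Lemma A.1.

A compact subset of $S$ has positive $F$-mass on both sides. Along configurations with $\Delta_n\to0$, it eventually lies within the range of the ‘good’ errors. Therefore,
$$\text{each compact subset of }S\text{ eventually contains no ‘outlier’ error.} \tag{A.2}$$

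The main argument is deterministic.

**Lemma A.3.** *Suppose Assumption 3.1 and $\tau(F)<\gamma$. Let $0<\rho_n\to0$. Then there is an $M$ such that the following holds for large $n$. In every configuration with $\Delta_n\le\rho_n$, every slope $b$ having a window with $D(w)\le\rho_n$ satisfies $|b-\beta|\le M\rho_n$.*

**Proof.** Suppose not. Along a subsequence there are then such configurations, slopes $b_n$ and windows $w_n$ with
$$b_n-\beta=\ell_n\delta_n,\qquad|\delta_n|=1,\qquad\ell_n/\rho_n\to\infty.$$
We may assume $\delta_n\to\delta$ and $\ell_n\to\ell\in[0,\infty]$. Put $u_i=z_i'\delta_n$, so that the residuals are $r_i=\varepsilon_i-\ell_nu_i$. The empirical distribution $\nu_n$ of the ‘good’ $u_i$ converges weakly to the distribution $\nu$ of $z'\delta$ under $H$, which has no atoms. We will show that $F$ is exponential on an interval of probability at least $\gamma$.

*(a) An approximate product relation.* For an interval $A$, let $q(A)$ be the proportion of $w_n$ with $u_i\in A$. A slab is a difference of two half-spaces. The partial sums of $1(u_i\in A)-q(A)$ along the window are therefore at most $2h\rho_n$ in absolute value, and the full sum is zero.

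For a smooth function $\varphi$ with compact support, define
$$\mu_n(A,\varphi)=h_0^{-1}\sum_{i\in w_n}1(u_i\in A)\varphi(r_i).$$
The residuals are monotone along the window, so summation by parts gives
$$|\mu_n(A,\varphi)-q(A)\mu_n(\mathbb R,\varphi)|\le2\rho_n\int|\varphi'|.$$
For intervals $A,B$ and two such functions $\varphi,\chi$, it follows that
$$\mu_n(A,\varphi)\mu_n(B,\chi)-\mu_n(A,\chi)\mu_n(B,\varphi)=O(\rho_n). \tag{A.3}$$
This bound is uniform over translations of $\varphi$ and $\chi$.

*(b) The ‘good’ errors in the window cannot concentrate.* Let $T_n$ be intervals, possibly single points, of length $\eta_n\ell_n$ with $\eta_n\to0$. We claim that only $o(n)$ ‘good’ members of $w_n$ have $\varepsilon_i\in T_n$.

Fix $k$ and cut $w_n$ into $k$ consecutive blocks of size at most $h/k+1$. Let $t_0$ be the smallest residual in the window and $t_a$ the largest in block $a$. Pick $x_n\in T_n$ and put $s_a=(x_n-t_a)/\ell_n$. The open intervals $A_a=(s_a,s_{a-1})$ are disjoint.

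If $i$ is in block $a$ and $\varepsilon_i\in T_n$, then $u_i=(\varepsilon_i-r_i)/\ell_n$ is either in $A_a$ or within $\eta_n$ of one of $s_0,\dots,s_k$. The second case holds for $o(n)$ ‘good’ observations, since $\nu$ has no atoms. By the bound on partial sums, the first case holds for at most
$$\sum_{a=1}^k\{(h/k+1)q(A_a)+4h\rho_n\}\le h/k+o(n)$$
observations. As $k$ is arbitrary, the claim follows.

If $\ell=\infty$, take $T_n=[-\ell_n^{1/2},\ell_n^{1/2}]$, which contains all but $o(n)$ ‘good’ errors. The claim then contradicts (3.1). Hence $\ell<\infty$.

*(c) Locating an interval of probability $\gamma$.* We may assume that the smallest and largest residuals of $w_n$ converge to limits $t^-,t^+\in[-\infty,\infty]$. Let $T$ consist of the finite points among $t^-$, $t^+$ and the endpoints of the support of $F$. Apply (b) to each point of $T$. By (3.1), at least $\{\gamma+o(1)\}h_0$ ‘good’ members of $w_n$ then have errors in $S\setminus T$. Since $\Delta_n\to0$, weak convergence gives
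$$\gamma\le(\nu\times F)\{(u,x):x\in S\setminus T,\ t^-\le x-\ell u\le t^+\}.$$
The two inequalities inside the set can be made strict. For $\ell=0$ this is because $T$ has been removed, and for $\ell>0$ because $\nu$ has no atoms. So there is a $u_0$ in the support of $\nu$ such that the open interval
$$W=S\cap(t^-+\ell u_0,\ t^++\ell u_0)$$
has $F(W)\ge\gamma$.

*(d) A region without ‘outliers’.* Let $\varphi,\chi$ be smooth with compact supports in $W$. Choose $\eta>0$ so that the closed $(\ell+1)\eta$-neighbourhoods of these supports lie in $S$. Let $A\subset[u_0-\eta,u_0+\eta]$ be an interval.

Consider any observation with $u_i\in A$ and $\varphi(r_i+\ell_nu_0)\ne0$. For large $n$, its residual lies strictly between the extreme residuals of $w_n$, so it belongs to $w_n$. Its error
$$\varepsilon_i=(r_i+\ell_nu_0)+\ell_n(u_i-u_0)$$
lies in a fixed compact subset of $S$, so it is ‘good’ by (A.2). Writing $g_\varphi(s)=\int\varphi(x-s)dF(x)$, we get
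$$\begin{aligned}\mu_n\{A,\varphi(\cdot+\ell_nu_0)\}&=h_0^{-1}\sum_{i\in\zeta_n}1(u_i\in A)\varphi\{\varepsilon_i-\ell_n(u_i-u_0)\}\\&=\int_Ag_\varphi\{\ell_n(u-u_0)\}d\nu_n(u)+O(\rho_n).\end{aligned}$$
The last step uses $\varphi(x)=\int1(t<x)\varphi'(t)dt$ and $\Delta_n\le\rho_n$. The same holds for $\chi$.

Put $\Psi(s,t)=g_\varphi(s)g_\chi(t)-g_\chi(s)g_\varphi(t)$. For intervals $A,B\subset[u_0-\eta,u_0+\eta]$, relation (A.3) becomes
$$\int_A\int_B\Psi\{\ell_n(u-u_0),\ell_n(\tilde u-u_0)\}\,d\nu_n(\tilde u)\,d\nu_n(u)=O(\rho_n). \tag{A.4}$$

*(e) A differential equation for $F$.* Let $\omega=g_\varphi'(0)g_\chi(0)-g_\chi'(0)g_\varphi(0)$, and suppose $\omega\ne0$. The function $\Psi$ is smooth and vanishes on the diagonal. By the mean value theorem, we can reduce $\eta$ so that
$$\Psi(s,t)/\omega\ge(s-t)/2\qquad\text{for }-(\ell+1)\eta\le t\le s\le(\ell+1)\eta.$$
The measure $\nu$ has positive mass and no atoms on $[u_0-\eta,u_0+\eta]$. We can therefore choose $A$ and $B$ of positive $\nu$-mass, with $A$ a positive distance to the right of $B$. The absolute value of the left side of (A.4) is then at least a positive multiple of $\ell_n$. This contradicts $\ell_n/\rho_n\to\infty$, so $\omega=0$.

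Now fix $\chi$ with $\int\chi\,dF=1$ and put $\theta=\int\chi'dF$. The equation $\omega=0$ says that $\int\varphi'dF=\theta\int\varphi\,dF$ for every smooth $\varphi$ with compact support in $W$. Replacing $\varphi(x)$ by $e^{\theta x}\varphi(x)$ gives
$$\int\varphi'(x)e^{\theta x}dF(x)=0.$$
Thus $e^{\theta x}F(dx)$ has zero distributional derivative on $W$ and is a multiple of Lebesgue measure there. Hence $\tau(F)\ge F(W)\ge\gamma$, a contradiction. ∎

**Proof of Theorem 3.2.** Given $\epsilon>0$, let $\rho_n=Kn^{-1/2}$. By Lemmas A.1 and A.2(a), we can choose $K$ so that, for large $n$, we have $P(\Delta_n\le\rho_n)\ge1-\epsilon$ and $\pi_D(w)>\alpha$ implies $D(w)\le\rho_n$. Lemma A.3 then bounds the radius of $C_\alpha$ on an event that does not involve the ‘outliers’.

With probability at least $1-\epsilon$, the ‘good’ window in the proof of Theorem 3.1 has $\pi_D(w)>\epsilon$. Then $\pi(\hat\beta)\ge\pi(\beta)>\epsilon$, so $\hat\beta\in C_\epsilon$. The bound for $\hat\beta$ follows. ∎

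### A.3 Upper bounds on the radius

**Proof of Theorem 3.4(a).** *(a) Reduction.* With probability tending to one, $\Delta_n\le L_n^{1/4}n^{-1/2}$. We argue deterministically along such configurations. Lemmas A.2(a) and A.3, with $\rho_n$ a multiple of $(L_n/n)^{1/2}$, show that $R_n(C^*_{\alpha_n})$ is bounded for large $n$.

Take any subsequence of configurations and points $b_n=\beta+\ell_n\delta_n\in C^*_{\alpha_n}$ with $|\delta_n|=1$, $\delta_n\to\delta$ and
$$h_0\ell_n^2\,\delta'\Sigma\delta/(2L_n)\to v\in(0,\infty). \tag{A.5}$$
Then $\ell_n\to0$ and $\Delta_n=o(\ell_n)$. Let $w_n$ be a window at $b_n$ satisfying (3.4). We may assume that it contains $\{\kappa+o(1)\}h_0$ ‘good’ observations, where $\kappa\ge\gamma$. Since $J$ is non-decreasing, it suffices to prove
$$vJ(\kappa)\le1. \tag{A.6}$$
Fix a large $k$. By Lemma A.2(b),
$$G_k(w_n)\le\{1+o(1)\}L_n=o(n). \tag{A.7}$$

*(b) Interior blocks.* Let $t_{0n}$ be the smallest residual in $w_n$ and $t_{an}$ the largest in block $a$. Along a further subsequence, $t_{an}\to t_a\in[-\infty,\infty]$. Put $B_a=(t_{a-1},t_a)$.

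The empirical distribution function of the ‘good’ residuals converges uniformly to the continuous function $F$. Block $a$ thus contains $\{F(B_a)+o(1)\}h_0$ ‘good’ observations. Hence $F(B_a)\le1/k$ and $\sum_aF(B_a)=\kappa$.

Call block $a$ *interior* if $t_{a-1}<t_a$ and both lie in $S$. At most two other blocks have $F(B_a)>0$. Up to endpoints, the interior $B_a$ therefore partition an interval $W$ with $F(W)\ge\kappa-2/k$.

*(c) Expanding the table.* Restrict attention to interior blocks $a$ and cubes $c$ with $H(c)>0$. Let $\psi_a$ be the mean of $\psi$ on $B_a$ under $F$, and $m_c$ the mean of $z'\delta$ on $c$ under $H$.

The cubes are bounded and $\ell_n\to0$. By (A.2), $N_{ac}$ eventually counts only ‘good’ observations. Therefore
$$\begin{aligned}N_{ac}/h_0&=\int_c\{F(t_{an}+\ell_nz'\delta_n)-F(t_{a-1,n}+\ell_nz'\delta_n)\}dH_n(z)+O(\Delta_n)\\&=H_n(c)\{F(t_{an})-F(t_{a-1,n})\}\{1-\ell_nm_c\psi_a+o(\ell_n)\}.\end{aligned} \tag{A.8}$$
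Here we used that $f$ is continuous on $S$, that $f(t_a)-f(t_{a-1})=-\psi_aF(B_a)$, and that the boundary of $c$ has no $H$-mass.

In particular, $N_{ac}/h_0\to H(c)F(B_a)>0$. By (A.1) and (A.7), $E_{ac}/N_{ac}\to1$. Drop all other terms of (A.1), which are non-negative, and expand those that remain:
$$2G_k(w_n)\ge\{1+o(1)\}\,h_0\sum_{a,c}H(c)F(B_a)\log^2(N_{ac}/E_{ac}).$$
By (A.8) and the product form of $E_{ac}$, the logarithm equals $-\ell_nm_c\psi_a+o(\ell_n)$ plus a row effect and a column effect. Minimizing the weighted sum of squares over these effects gives
$$\liminf_{n\to\infty}\frac{2G_k(w_n)}{h_0\ell_n^2}\ge\Big\{\sum_cH(c)(m_c-\bar m)^2\Big\}\Big\{\sum_aF(B_a)(\psi_a-\bar\psi)^2\Big\}, \tag{A.9}$$
where $\bar m$ and $\bar\psi$ are the corresponding weighted means.

*(d) Refining the partitions.* By (A.5) and (A.7), the left side of (A.9) is at most $\delta'\Sigma\delta/v$. The first factor on the right converges to $\delta'\Sigma\delta$ as $k\to\infty$. The second equals
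$$\int_W(\psi-\bar\psi)^2dF-\sum_a\int_{B_a}(\psi-\psi_a)^2dF.$$
The first term is at least $J(\kappa-2/k)$. The second vanishes as $k\to\infty$, uniformly over partitions with $F(B_a)\le1/k$. Indeed, $\psi\circ F^{-1}$ can be approximated in $L^2(0,1)$ by uniformly continuous functions. Continuity of $J$ now gives (A.6). ∎

**Proof of Theorem 3.5.** We continue the previous proof. By (A.6), it suffices to show $\kappa\ge\lambda/\lambda_0$.

By Assumption 3.3(ii), we may restrict to configurations with $\max_{j\notin\zeta_n}\ell_n|z_j|/(1+|\varepsilon_j|)\to0$. If an ‘outlier’ had its residual in a fixed compact subset of $S$, its error would be bounded and would differ from the residual by $o(1)$. This is excluded by (A.2). So the interior blocks eventually contain only ‘good’ observations, and $n_a/h_0\to F(B_a)$ for these blocks.

Fix $k>2/\kappa$, so that an interior block $a$ exists. Let $A_k$ be the union of the cubes that have positive $H$-mass and closure in $O$. Since $E_{ac}/N_{ac}\to1$, (A.8) gives
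$$q_{w_n}(A_k)=\sum_{c\subset A_k}E_{ac}/n_a\to H(A_k).$$
By Assumption 3.3(i), $A_k$ contains $o(n)$ ‘outlier’ regressors. Hence $\kappa\lambda_0\ge\lambda H(A_k)$. Finally, $H(A_k)\to H(O)=1$ as $k\to\infty$. ∎

### A.4 Lower bounds

Both lower bounds use one construction. Take a vector $d\ne0$, a constant $\bar t$ and a compact interval $I$ with $F(I)>0$. Put $t_i=z_i'd-\bar t$, and let $F_I$ be $F$ conditioned on $I$.

*The distribution $P$.* The slope is $\beta$ and the ‘good’ errors are i.i.d. $F$. Give all ‘outliers’ a common regressor with $t_j=M_n$. Let their errors be $M_n+\xi_j$, with $\xi_j$ i.i.d. $F_I$ and independent of the ‘good’ errors. Choose $M_n$ so large that (2.2) holds with probability tending to one. Moving the ‘outliers’ above the ‘good’ errors on the exceptional event gives a member of Model 1 at total variation distance $o(1)$ from $P$. It is therefore enough to work with $P$.

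*The distribution $Q$.* Up to a common shift, the errors at slope $\beta+d$ are $\tilde\varepsilon_i=\varepsilon_i-t_i$. They are independent under $P$. Let $\tilde\zeta=\{i:\tilde\varepsilon_i\in I\}$. This set contains every $j\notin\zeta_n$, and it contains $i\in\zeta_n$ with probability $q_i=F(I+t_i)$.

Define $Q$ by replacing, for each $i\in\zeta_n$, the conditional distribution of $\tilde\varepsilon_i$ given $\tilde\varepsilon_i\in I$ by $F_I$. Under $Q$ and given $\tilde\zeta$, the errors indexed by $\tilde\zeta$ are i.i.d. $F_I$, while all others lie outside $I$. If $\#\tilde\zeta\ge h$, this conditional distribution belongs to Model 1 with slope $\beta+d$. Any set $C$ that is valid at level $\alpha$ therefore satisfies
$$Q(\beta+d\notin C,\ \#\tilde\zeta\ge h)\le\alpha. \tag{A.10}$$
Since $1-\lambda_0+\gamma\lambda_0=\lambda$, Chebyshev's inequality gives
$$P(\#\tilde\zeta\ge h)\to1\qquad\text{if}\quad\liminf_{n\to\infty}h_0^{-1}\sum_{i\in\zeta_n}q_i>\gamma. \tag{A.11}$$

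**Proof of Theorem 3.3.** Choose an open interval $W$ with $F(W)>\gamma$ on which $F(dx)=Ce^{-\theta x}dx$. Then choose $I$ and $c_0>0$ so that $I+[-c_0,c_0]\subset W$ and $\min_{|t|\le c_0}F(I+t)>\gamma$. Take $d=d_n$ and $\bar t=0$.

Under $P$, the density of $\tilde\varepsilon_i$ on $I$ is proportional to $e^{-\theta x}$ for every $i\in\zeta_n$. Hence $Q=P$, and the result follows from (A.10) and (A.11). ∎

**Proof of Theorem 3.4(b).** *(a) Choices.* We have $\gamma<1$ and $vJ(\gamma)<1$. By continuity, there is a compact interval $I\subset S$ with $F(I)>\gamma$ and $vV<1$, where
$$V=\int_I(\psi-\psi_I)^2dF,\qquad\psi_I=\int\psi\,dF_I.$$
Choose $d=d_n$ with $h_0d_n'\Sigma d_n=2vL_n$, so that $d_n\to0$. Let $\bar t$ be the mean of $z_i'd_n$ over $\zeta_n$.

By Assumption 3.2(ii), $|z|^2$ is uniformly integrable under $H_n$. Hence, for each $\eta>0$,
$$\sum_{i\in\zeta_n}t_i^2=\{2v+o(1)\}L_n,\qquad\sum_{i\in\zeta_n}t_i^21(|t_i|>\eta)=o(L_n). \tag{A.12}$$
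The mean of the $q_i$ converges to $F(I)$, so (A.11) applies.

*(b) The likelihood ratio.* Write $q(t)=F(I+t)$. When $q(t)>0$, put
$$Y_t(x)=\frac{f(x+t)F(I)}{f(x)q(t)},\qquad x\in I,$$
so that $\int Y_t\,dF_I=1$. Then $\Lambda=\log(dP/dQ)$ is the sum over $\zeta_n$ of the independent terms $1(\tilde\varepsilon_i\in I)\log Y_{t_i}(\tilde\varepsilon_i)$. Under $P$, a term with shift $t$ has moments
$$M_s(t)=q(t)\int Y_t(\log Y_t)^s\,dF_I,\qquad s=1,2.$$
The term is zero when $q(t)=0$.

Since $\log f$ is locally Lipschitz, $(Y_t-1)/t$ is uniformly bounded for small $t$. It converges almost everywhere on $I$ to $\psi_I-\psi$. Expanding $y\log y-y+1$ at $y=1$ and using dominated convergence gives
$$M_1(t)=Vt^2/2+o(t^2),\qquad M_2(t)=O(t^2)\qquad\text{as }t\to0.$$

For general $t$, note that $f$ is bounded, because $\int_S|f'|\le(\int_S\psi^2dF)^{1/2}$. It is also bounded away from zero on $I$. Thus $Y_t\le K/q(t)$ for a constant $K$. As $y\log^2y\le1$ for $0\le y\le1$, we get
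$$M_1(t)^2\le M_2(t)\le q(t)[1+\log^2\{K/q(t)\}],$$
which is bounded. Both moments are therefore at most a constant times $t^2$ in absolute value, for all $t$.

With (A.12), this gives $E_P\Lambda=\{vV+o(1)\}L_n$ and $\mathrm{Var}_P\Lambda=O(L_n)$. Hence $\Lambda/L_n\to vV$ in $P$-probability.

*(c) Change of measure.* Choose $s$ with $vV<s<1$. By (A.10),
$$P(\beta+d_n\notin C_n)\le P(\Lambda>sL_n)+P(\#\tilde\zeta<h)+e^{sL_n}\alpha_n\to0.$$
When $\beta+d_n\in C_n$, we have $R_n(C_n)\ge v$. ∎
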